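\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem,microtype}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue]{hyperref}
\setlist{itemsep=2pt,leftmargin=1.9em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bits}{\{0,1\}}
\newcommand{\May}{\operatorname{May}}
\newcommand{\sel}{\mathsf{sel}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\Ex}{\mathbb E}

\title{\textbf{Reading Monotone Version Spaces\\ Near the Dedekind Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The possibility answers of a learner of monotone conjunctions on $d$ features form an arbitrary nonzero monotone Boolean function. By Kleitman's theorem they can be retained in $(1+o(1))N$ bits, where $N=\binom d{\lfloor d/2\rfloor}$. We ask how much of this compression survives when each answer must be recovered, exactly and deterministically, from a few retained bits. One read, or two nonadaptive reads, requires $\Theta(N\sqrt d)$ bits. With two adaptive reads the optimum is $(2+o(1))N$. A linear code attains this value and changes one cell per changed answer. The matching lower bound holds for every encoding. The factor two is also optimal, at any read budget, for affine codes and for order-independent codes that change one cell per changed answer. Nonlinear codes do better: $r\ge2$ adaptive reads permit $(1+O(2^{-cr}+d^{-c}))N$ bits, for an absolute constant $c>0$. Any read budget tending to infinity therefore attains the Dedekind bound asymptotically. The model is the nonuniform bit-probe model, in which computation and fixed program size are not charged.
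\end{abstract}

\section{The cost of consulting a compressed version space}

The central result is that the version space of a conjunction learner can be stored within any fixed factor $1+\varepsilon$ of its information content and still be consulted with a number of reads independent of the dimension. The learner must say whether some monotone conjunction consistent with its evidence labels a given instance positive. Wu (2026, Theorem~5.1) shows that this task needs $(1+o(1))N$ retained bits, where $N=\binom d{\lfloor d/2\rfloor}$. The learner attaining that bound keeps an index into a list of all version spaces and decodes the entire index for each query. Wu's storage--read curve concerns a different interface, namely compound requests about evidence from one layer of the Boolean lattice. We ask for the storage--read curve of a \emph{single} possibility query under \emph{arbitrary} truthful evidence. Equivalently, how many bits are needed to store a monotone Boolean function so that each value can be found with $r$ reads?

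One chain shows why the answer can be small. Let $f$ be monotone, and let
\[
 z_0\subset x_1\subset z_1\subset x_2\subset\cdots\subset x_k\subset z_k .
\]
The values of $f$ at the sets $z_j$ determine all but at most one of the values $f(x_j)$. One parity bit supplies the remaining value. A reader can consult the parity first and let it decide whether to copy $f(z_{j-1})$ or $f(z_j)$. We cover the lattice by about $2N$ such chains, all passing through a common family of $o(N)$ separators.

The harder questions concern the factor two. We prove that no two-read encoding improves it. Near the middle of the lattice, every two-read store of size $O(N)$ must give each query at most one cell outside a small common pool, and adjacent layers can share only $o(N)$ of these cells. More reads remove the obstruction, and the excess over $N$ then falls at least exponentially in the read budget, down to a polynomially small fraction.

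\subsection{Contribution and relation to Dedekind's problem}

Upper bounds on the number of monotone functions are implicitly encodings. Gilbert's (1954) chain argument records one threshold on each of $N$ chains, giving $O(N\log d)$ bits and $O(\log d)$ reads. Hansel (1966) obtains $N\log_23$ bits by ordering the chains so that earlier ones leave at most two values of each later one undetermined. His idea is the nearest precedent for our separators, but his decoding proceeds from chain to chain. Kleitman (1969) reaches $(1+o(1))N$. Sharper counts and other proofs are due to Kleitman and Markowsky (1975), Pippenger (1999), Kahn (2002), and Balogh, Treglown, and Wagner (2016); Jenssen, Malekshahian, and Park (2024) give refined asymptotics and further history. None of these counting results bounds the reads needed for one value. Circuit constructions in the tradition of Lupanov's (1965) local coding, such as Pippenger's (1978), bound the number of gates. We know of no earlier store with $O(N)$ bits and a number of bit reads independent of $d$.

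General membership structures do not supply one. The minimal true points form a sparse set, but $f(x)$ asks whether any of them lies below $x$. Moreover, two adaptive reads save at most a constant factor for arbitrary subsets of an $m$-element universe, even when their size is only $\log_2m$ (Garg \& Radhakrishnan, 2015, following Alon \& Feige, 2009). The saving here comes from the order.

The results answer three questions, with the bounds collected in Table~\ref{tab:results}.
\begin{enumerate}
\item \emph{When does linear storage first become possible?} Propositions~\ref{prop:few} and~\ref{prop:two} place the transition at two adaptive or three nonadaptive reads.
\item \emph{What forces the factor two?} Proposition~\ref{prop:affine} derives it from linearity or from local updates. Theorems~\ref{thm:organization} and~\ref{thm:lower} derive it from the read budget alone.
\item \emph{How many reads approach the information bound?} Theorem~\ref{thm:succinct} shows that $O(\log(1/\varepsilon))$ reads suffice for $(1+\varepsilon)N$ bits, for fixed $\varepsilon\le1/2$ and large $d$.
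\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Reads per query & Encoding & Least storage \\
\midrule
One & Arbitrary & $2^d-1$ \\
Two, nonadaptive & Arbitrary & $\Theta(2^d)=\Theta(N\sqrt d)$ \\
Two, adaptive & Arbitrary & $(2+o(1))N$ \\
Unrestricted & Affine, or canonical one-change & $(2+o(1))N$ \\
$r\ge2$, adaptive & Arbitrary & $(1+O(2^{-cr}+d^{-c}))N$ \\
\bottomrule
\end{tabular}
\caption{Storage for exact deterministic possibility queries. In the last row only the counting bound $N$ is claimed from below.}
\label{tab:results}
\end{table}

\subsection{Scope of the bounds}

All readers are deterministic and correct on every input, and cells are binary. The lower bounds for one and two reads allow history-dependent states. The constructions choose their fixed address tables by the probabilistic method. These tables depend on $d$ and the read budget but not on the evidence, and their size is not charged. Update computation and temporary workspace are also free. We bound changed cells only for the two-read construction. We do not determine the optimal constant for any fixed $r\ge3$.

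\section{Profiles, readers, and resource accounting}

Identify an instance with its support $x\subseteq[d]$. The conjunction with mask $A\subseteq[d]$ labels $x$ positive when $A\subseteq x$. After truthful positive and negative examples, let $\mathcal W$ be the nonempty family of consistent masks, and put
\[
 \May_{\mathcal W}(x)=1\quad\Longleftrightarrow\quad A\subseteq x\text{ for some }A\in\mathcal W .
\]
A \emph{profile} is a monotone function $f:2^{[d]}\to\bits$ with $f([d])=1$. Each $\May_{\mathcal W}$ is a profile. Conversely, presenting every zero of a profile $f$ as a negative example gives $\May_{\mathcal W}=f$.

\begin{definition}[Store]
An \emph{$r$-read store} of size $s$ assigns to each $x\subseteq[d]$ a \emph{reader}, a decision tree of depth at most $r$ on $s$ binary cells. For every profile $f$ there must be a state in $\bits^s$ on which each reader returns its value $f(x)$. Let $s_r(d)$ be the least size of such a store.
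\end{definition}

The least retained storage of an exact learner answering $\May$ with $r$ reads lies between $s_r(d)$ and $s_r(d)+d$. For the first inequality, choose one reached state for each profile. For the second, also retain the intersection $F_+$ of the positive examples, initially $[d]$. The version space is upward closed inside $2^{F_+}$, so
\[
 \mathcal W=\{A\subseteq F_+:\May_{\mathcal W}(A)=1\}.
\]
An update can therefore recover $\mathcal W$, apply the example, and store the new profile. From now on we work with stores.

A \emph{layer} consists of all sets of one size. The \emph{upper} and \emph{lower neighbors} of a set are obtained by adding and removing one element. An \emph{up-set} is an upward-closed family. Every labeling of a layer other than the top extends to a profile, with zeros below the layer and ones above it. In particular $s_r(d)\ge N$.

\section{The storage--read curve for possibility queries}

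\subsection{Three read regimes in one theorem}

\begin{theorem}[Storage as a function of the read budget]
\label{thm:main}
The following hold as $d\to\infty$.
\begin{enumerate}
\item $s_1(d)=2^d-1$. A store whose readers make two nonadaptive reads has size at least $(2^d-1)/3$.
\item $s_2(d)=(2+o(1))N$. The upper bound is attained by an $\mathbb F_2$-linear encoding in which profiles differing at one instance have states differing in one cell.
\item There is an absolute constant $c>0$ such that, uniformly for $r\ge2$,
\[
 N\le s_r(d)\le\bigl(1+O(2^{-cr}+d^{-c})\bigr)N .
\]
\end{enumerate}
\end{theorem}

This section proves the first assertion and the construction in the second. Section~\ref{sec:lower} proves the matching lower bound, and Section~\ref{sec:succinct} proves the third assertion.

\begin{proposition}[One read and two nonadaptive reads]
\label{prop:few}
Assertion~1 of Theorem~\ref{thm:main} holds for every $d\ge1$.
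\end{proposition}
\begin{proof}
Fix one state per profile. List the sets in order of nonincreasing size. Each nonempty initial segment is the support of a profile. Evaluating on these profiles shows that the constant $1$ and the functions $f\mapsto f(x)$, for $x\ne[d]$, are linearly independent over $\mathbb F_2$. Hence at most $s$ of these $2^d-1$ queries have affine readers. Every one-read reader is affine, so $s_1(d)\ge2^d-1$. The truth table attains this bound.

A nonaffine function of two cells is a conjunction or a disjunction of two literals. Suppose the reader of $x\ne[d]$ is a conjunction. In the state of the profile vanishing exactly on the subsets of $x$, one of its literals is false; call it $\lambda_x$. If $\lambda_x=\lambda_y$, then $y\subseteq x$ and $x\subseteq y$. These literals are therefore distinct. They are all true in the state of the constant profile, so they lie on distinct cells. At most $s$ readers are thus conjunctions. For disjunctions, choose a true literal in the state of the profile supported on the supersets of $x$, and compare with the profile supported on $\{[d]\}$. The same argument applies, giving $3s\ge2^d-1$.
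\end{proof}

\subsection{Chains through a sparse skeleton}

\begin{lemma}[Separated chains]
\label{lem:chains}
There is a family $\mathcal S\subseteq2^{[d]}$ of size $O(d^{-1/6}N)$, containing $\varnothing$ and $[d]$, whose complement can be partitioned into at most $2N+O(d^{-1/6}N)$ chains with the following property. Between any two consecutive members of a chain lies a member of $\mathcal S$.
\end{lemma}
\begin{proof}
Select each set independently with probability $\rho=d^{-2/3}$. Let $\deg^+$ and $\deg^-$ count selected upper and lower neighbors. Fix $d/4\le\ell\le3d/4$. For a selected set $z$ of size $\ell$, put
\[
 \mathsf{in}(z)=\sum_x\frac1{\deg^+(x)},\qquad
 \mathsf{out}(z)=\sum_y\frac1{\deg^-(y)},
\]
where $x$ and $y$ range over its lower and upper neighbors. Give the path $x\subset z\subset y$ the weight
\[
 \frac{\min\{\mathsf{in}(z),\mathsf{out}(z)\}}
 {\mathsf{in}(z)\,\mathsf{out}(z)\deg^+(x)\deg^-(y)} .
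\]
The total weight at any $x$ or $y$ is at most one. By integrality of bipartite matching, layers $\ell-1$ and $\ell+1$ have a matching of size at least $\sum_z\min\{\mathsf{in}(z),\mathsf{out}(z)\}$ in which every pair has a selected set between its members.

Condition on the selection of $z$. Its $\ell$ lower neighbors have no other common upper neighbors, so their degrees are independent copies of $Y=1+\operatorname{Bin}(d-\ell,\rho)$. With $\lambda=\Ex Y=\Theta(d^{1/3})$,
\[
 \Ex\frac1Y=\frac{1-(1-\rho)^{d-\ell+1}}{(d-\ell+1)\rho},\qquad
 \operatorname{Var}\frac1Y\le\frac{4\operatorname{Var}Y}{\lambda^4}+\Pr(Y<\lambda/2)=O(1/d).
\]
Thus $\mathsf{in}(z)$ has variance $O(1)$, and
$\rho\binom d\ell\Ex\,\mathsf{in}(z)=(1-\mathrm e^{-\Omega(d^{1/3})})\binom d{\ell-1}$.
The same holds for $\mathsf{out}(z)$ with $\binom d{\ell+1}$. The expected shortfall of the matching from $\min\{\binom d{\ell-1},\binom d{\ell+1}\}$ is therefore $O(\rho\binom d\ell)$.

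Use empty matchings for the remaining $\ell$, which loses $2^d\mathrm e^{-\Omega(d)}$ pairs. For some outcome, the total shortfall and the number of selected sets are both $O(\rho2^d)=O(d^{-1/6}N)$. The even and the odd binomial coefficients each form a unimodal sequence with maximum at most $N$, so
\[
 \sum_{\ell=1}^{d-1}\min\Bigl\{\binom d{\ell-1},\binom d{\ell+1}\Bigr\}\ge2^d-2N .
\]
The union of the matchings consequently partitions the lattice into at most $2N+O(d^{-1/6}N)$ chains. Let $\mathcal S$ consist of the selected sets together with $\varnothing$ and $[d]$, and delete its members from the chains.
\end{proof}

We call $\mathcal S$ the \emph{skeleton}. For each chain $x_1\subset\cdots\subset x_k$, fix \emph{separators} $z_0,\ldots,z_k\in\mathcal S$ with $z_{j-1}\subset x_j\subset z_j$.

\begin{proposition}[A two-read linear store]
\label{prop:two}
There is a two-read store of size at most $2N+O(d^{-1/6}N)$ whose cells are the parities of $f$ over the classes of a partition of $2^{[d]}$.
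\end{proposition}
\begin{proof}
Store $f(z)$ for each $z\in\mathcal S$, and store $\pi=\sum_jf(x_j)\bmod2$ for each chain. A skeleton query reads its own cell. The query $x_j$ reads $\pi$. It then returns $f(z_j)$ if $\pi+k-j$ is odd and $f(z_{j-1})$ otherwise.

If the two separator values agree, both equal $f(x_j)$. If they differ, then $f(x_i)=0$ for $i<j$ and $f(x_i)=1$ for $i>j$. In that case $f(x_j)\equiv\pi+k-j\pmod2$, and the reader selects the separator having this value.
\end{proof}

Each value of $f$ enters exactly one cell. An example therefore changes no more of these cells than it changes answers. Reading all three possible addresses gives a nonadaptive three-read store of the same size.

\subsection{Local updates force the same constant}

A \emph{canonical encoding} is an injective map $\enc$ from profiles to $\bits^s$. It is \emph{one-change} if profiles differing at one instance have codes differing in one cell. For independent facts, Wu (2026, Appendix~B) uses four-cycles to show that such a code gives each fact its own cell. The same method applies here, although comparable instances may now share a cell.

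\begin{proposition}[Affine and one-change encodings]
\label{prop:affine}
Let $d\ge3$. Every one-change canonical encoding is affine over $\mathbb F_2$. Every affine canonical encoding has length at least
$\binom d{\lfloor d/2\rfloor}+\binom d{\lfloor d/2\rfloor+1}=(2-o(1))N$.
\end{proposition}
\begin{proof}
Identify profiles with nonempty up-sets, and consider two of the form $U$ and $U\cup\{x\}$, with $x\notin U$. If $U$ has a member not containing $x$, remove a minimal such member from both. The four resulting up-sets form a cycle of single changes. In the binary cube, opposite edges of a four-cycle change the same cell. Repeating the removal reduces $U$ to the family of proper supersets of $x$, so the cell changed by $x$ does not depend on $U$. Single changes connect all profiles, and hence the encoding is affine.

Let $X$ and $Y$ be the lower and upper of the two layers in the statement, and let $g\ne0$ be supported on $X\cup Y$. Let $f$ equal $g$ on $X$, with zeros below and ones above. Let $f'$ equal $1+g$ on $Y$, with zeros below and ones above. Then $f+f'=g$. The linear part of an injective affine encoding cannot vanish on $g$, so its rank is at least $|X|+|Y|$.
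\end{proof}

\section{Two reads force the factor two}
\label{sec:lower}

Fix a sequence of two-read stores with $d\to\infty$ and $s=O(N)$, and fix one state per profile. Asymptotic notation in this section refers to that sequence. Add one cell that is always zero, so that constants are literals. The reader of $x$ then reads a \emph{selector} cell $\sel(x)$ and, according to its value, returns one of two literals $b_0(x),b_1(x)$, called its \emph{leaves}. The selector and the leaves are its three \emph{slots}, and $x$ \emph{uses} the cells in them. Different slots may contain the same cell. Different queries have different readers, since some profile separates them.

Put $L=\lfloor d^{1/4}\rfloor$. For $1\le i\le L$, let $\Lambda_i$ be the layer of sets of size $\lfloor d/2\rfloor+i$, and say that its members have \emph{level} $i$. Each $\Lambda_i$ has $(1-o(1))N$ members. For a family $E\subseteq\bigcup_i\Lambda_i$, write $E_i=E\cap\Lambda_i$.

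\begin{definition}[Private and shared slots]
A slot is \emph{private on $E$} if, within each $E_i$, different queries have different cells in that slot. It is \emph{shared on $E$} if the numbers of different cells that it takes on $E_1,\ldots,E_L$ sum to $o(LN)$.
\end{definition}

Privacy concerns one layer at a time. A cell may still recur in many layers, as the chain parities do. The next two lemmas show that few queries can have two private slots.

\subsection{Two private leaves}

\begin{lemma}
\label{lem:leaves}
If both leaves are private on $E$, then $|E|=o(LN)$.
\end{lemma}
\begin{proof}
Suppose that $|E|\ge\alpha LN$ along a subsequence, for a fixed $\alpha>0$. Let $\mu_\ell$ be the random profile that is uniform on $\Lambda_\ell$, zero below, and one above. We show that the two leaves usually disagree, and that these disagreements leave too little entropy in the cells.

\emph{The leaves usually disagree.} For $i\ne\ell$, let $v(i,\ell)$ be the expected number of queries in $E_i$ whose leaves have equal values under $\mu_\ell$. Write true and false as $+1$ and $-1$, and let $m_\ell\in[-1,1]^s$ be the mean state under $\mu_\ell$. Let $u_i$ be the coefficient vector of the linear form $\sum_{x\in E_i}(b_0(x)+b_1(x))/2$. Privacy gives $u_i\in[-1,1]^s$. A query above level $\ell$ has a true leaf, and a query below it has a false leaf. Hence
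\[
 \langle u_i,m_\ell\rangle=\operatorname{sign}(i-\ell)\,v(i,\ell).
\]
Hilbert's inequality states that $|\sum_{i\ne\ell}\xi_i\zeta_\ell/(i-\ell)|\le\pi\|\xi\|_2\|\zeta\|_2$ for real sequences (Hardy, Littlewood, \& P\'olya, 1952). Applying it to each cell gives
\begin{equation}
 \sum_{i\ne\ell}\frac{v(i,\ell)}{|i-\ell|}\le\pi sL .
 \label{eq:hilbert}
\end{equation}

Fix a large constant $K$. Choose an integer $1\le\delta\le\sqrt L$ with probability proportional to $1/\delta$, and independently a uniform integer $1\le i_0\le L-K\sqrt L$. Put $J=\{i_0+j\delta:0\le j<K\}$. For fixed $j\ne j'$, the pair $(i,\ell)=(i_0+j\delta,i_0+j'\delta)$ determines $(i_0,\delta)$, and $1/\delta\le K/|i-\ell|$. By~\eqref{eq:hilbert}, the sum of $v(i,\ell)$ over distinct $i,\ell\in J$ has expectation $O(K^3N/\log L)$. Also $E_J=\bigcup_{i\in J}E_i$ has size at most $KN$ and expected size at least $(\alpha-o(1))KN$. It thus has size at least $\alpha KN/2$ with probability at least $\alpha/2-o(1)$. By Markov's inequality, some $J$ satisfies
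\begin{equation}
 |E_J|\ge\alpha KN/2,\qquad \sum_{i,\ell\in J,\ i\ne\ell}v(i,\ell)=o(N).
 \label{eq:goodJ}
\end{equation}

\emph{The entropy count.} Call a cell \emph{frequent} if more than $\sqrt K$ queries of $E_J$ use it. At most $s\sqrt K$ queries of $E_J$ use an infrequent cell. For large $K$, some $\ell\in J$ therefore has at least $\alpha N/4$ queries in $E_\ell$ that use only frequent cells. Their answers are independent fair bits under $\mu_\ell$. The frequent cells thus have joint entropy at least $\alpha N/4$ under $\mu_\ell$.

We now describe those cells more cheaply. First record the set $V$ of queries in $E_J\setminus E_\ell$ with equal leaves, and the values of all cells they use. By~\eqref{eq:goodJ} and $|E_J|\le KN$, this has entropy $o(N)$. Next record the at most $6N/\sqrt K$ cells having more than $\sqrt K/2$ users in $E_\ell$.

A query in $E_J\setminus(E_\ell\cup V)$ has unequal leaves and a known answer, so any one of its cells determines the others. Join two cells when such a query uses both. One bit then determines each connected component. A frequent cell not yet recorded has more than $\sqrt K/2$ such users. A component with $n$ cells supports at most $4n^3$ readers, so this cell lies in a component of size at least $K^{1/6}/2$. One bit for each component of at least that size completes the description. Its entropy is $O(K^{-1/6}N)+o(N)$, which is below $\alpha N/4$ for large $K$.
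\end{proof}

\subsection{A private selector and a private leaf}

The preceding proof used only the order of the layers. The next one also uses the fact that an interval of bounded height in the Boolean lattice has bounded size. Its local constraint, in which two forced selectors demand opposite values of one leaf, is of the kind used for two-probe membership by Garg and Radhakrishnan (2015).

\begin{lemma}
\label{lem:selector}
If the selector and one leaf are private on $E$, then $|E|=o(LN)$.
\end{lemma}
\begin{proof}
By symmetry, let the private leaf be $b_1$. In each $E_i$, choose one query for each cell occurring in slot $b_0$. Both leaves are private on the resulting family, so Lemma~\ref{lem:leaves} shows that $b_0$ is shared on $E$.

Suppose that $|E|\ge2\alpha sL$ along a subsequence, for a fixed $\alpha>0$. Define the constants
\[
 \theta=\frac\alpha{200},\quad k_0=\Bigl\lceil\frac2{\alpha\theta}\Bigr\rceil,\quad
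 W_1=1,\quad W_{k+1}=W_k\Bigl\lceil\frac{240\cdot8^{W_k}}\alpha\Bigr\rceil,\quad w=3W_{k_0}.
\]
After discarding boundedly many levels, we may assume that $W_{k_0+1}$ divides $L$.

\emph{Removing conflicts.} Let $x,y\in E$ be equal or incomparable, with levels differing by at most $w$. Call $(x,y)$ a \emph{conflict} if there are $x^-,y^+\in E$ such that
\[
 \sel(x^-)=\sel(x),\qquad \sel(y^+)=\sel(y),\qquad b_1(x^-)=b_1(y^+)\text{ as literals},
\]
where the level of $x^-$ is below those of $x$ and $y$, and the level of $y^+$ is above both. In a state with $f(x^-)=0$ and $f(y^+)=1$, the two selectors cannot both hold one. Such a state satisfies
\begin{equation}
 f(x)=b_0(x)\quad\text{or}\quad f(y)=b_0(y).
 \label{eq:conflict}
\end{equation}

Fix levels $i\le i'\le i+w$, and take a maximal family of pairwise disjoint conflicts having these two levels. Suppose it has $n$ members. Let $H$ be the set of cells in slot $b_0$ on $E_i\cup E_{i'}$. Some antichain in $\Lambda_i\cup\Lambda_{i'}$ contains at least $c_wn$ of the conflicts, where $0<c_w\le1$ depends only on $w$. If $i=i'$, take the layer itself; otherwise apply Lemma~\ref{lem:antichain}(i).

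Every labeling of this antichain extends to a profile that is zero below level $i$ and one above level $i'$. A fixed assignment to $H$ satisfies~\eqref{eq:conflict} on all these conflicts for at most a fraction $(3/4)^{c_wn}$ of the labelings. Hence $2^{|H|}(3/4)^{c_wn}\ge1$, so $n=O(|H|)$. Since $b_0$ is shared, the maximal families for all pairs of levels contain $o(LN)$ queries in total. Delete these queries.

Now $|E|\ge\alpha sL$ and $E$ has no conflicts. In particular, at most two queries have the same selector and the same literal $b_1$. Three such queries would lie on distinct levels, and the middle one would form a conflict with itself.

\emph{Choosing a scale.} For each $k\le k_0+1$, partition the levels into consecutive intervals of length $W_k$. A cell \emph{occupies} an interval if it is the selector of a query of $E$ with level in that interval. Let $n_k$ be $W_k$ times the number of occupied pairs (cell, interval) at scale $k$. This sequence is nondecreasing and bounded by $sL$. Some $k\le k_0$ therefore has $n_{k+1}-n_k\le\alpha\theta sL/2$.

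Put $W=W_k$ and $R=W_{k+1}/W_k$, and call the intervals at these two scales \emph{short} and \emph{long}. A cell is \emph{full} in a long interval if it occupies all but at most $\theta R$ of its short intervals. Each occupied long pair that is not full contributes at least $\theta RW$ to $n_{k+1}-n_k$. By privacy it accounts for at most $RW$ queries. At least $\alpha sL/2$ queries therefore have selectors that are full in their own long intervals.

There are at most $2s$ literals and $L/(RW)$ long intervals. Hence one long interval contains at least $\alpha RW/4$ queries with full selectors and a common literal $b_1$. They lie on distinct levels. Let $x^-$ be the lowest, and let $\mathcal Y$ be the upper half of them, rounded down.

\emph{Too many sets in one interval.} Since $\alpha R\ge240\cdot8^W$, we have $|\mathcal Y|\ge\alpha R/10$. The levels strictly between $x^-$ and $\mathcal Y$ contain at least $\alpha R/8-3$ whole short intervals, and hence at least $\alpha R/30$ disjoint triples of consecutive short intervals. In at least $\alpha R/30-\theta R\ge\alpha R/40$ of these triples, $\sel(x^-)$ occupies both the first and the last interval.

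The selector of each member of $\mathcal Y$ misses the middle interval of at most one fifth of these triples. In some triple, the middle interval is therefore occupied by the selectors of at least half of $\mathcal Y$. There are at least $|\mathcal Y|/4>8^W$ distinct such selectors. For each of them choose a query $y$ in the middle interval having that selector. Choose queries $x'$ and $x''$ with selector $\sel(x^-)$ in the first and last intervals.

Neither $(x',y)$ nor $(x'',y)$ is a conflict, so $x'\subset y\subset x''$ for every chosen $y$. But $|x''\setminus x'|<3W$, so fewer than $8^W$ sets lie between $x'$ and $x''$. This is a contradiction.
\end{proof}

\subsection{The forced organization and its cost}

\begin{theorem}[Organization of a two-read store]
\label{thm:organization}
For every sequence of two-read stores of size $O(N)$, there are sets of cells $H_1,\ldots,H_L$ with $\sum_i|H_i|=o(LN)$ such that every query in $\Lambda_i$ has at most one slot whose cell lies outside $H_i$.
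\end{theorem}
\begin{proof}
For each of the three pairs of slots, take a maximal family on which both slots are private. By Lemmas~\ref{lem:leaves} and~\ref{lem:selector}, these families have size $o(LN)$. Let $H_i$ consist of all cells used by their members in $\Lambda_i$. By maximality, every query in $\Lambda_i$ has a cell of $H_i$ in at least one slot of each pair.
\end{proof}

It remains to show that adjacent layers cannot share many of the cells outside these pools. Two comparable queries have three possible pairs of answers, while one common cell offers only two. The pool would have to indicate which two are needed, and it is too small to do so.

\begin{theorem}[The two-read lower bound]
\label{thm:lower}
$s_2(d)\ge(2-o(1))N$.
\end{theorem}
\begin{proof}
Suppose that $s\le(2-\gamma)N$ along a sequence, for a fixed $\gamma>0$. Theorem~\ref{thm:organization} gives adjacent layers $X=\Lambda_i$ and $Y=\Lambda_{i+1}$ for which $H=H_i\cup H_{i+1}$ has size $o(N)$. Every labeling of $X$ occurs, so its queries use at least $|X|-|H|$ cells outside $H$. The same holds for $Y$. Thus $n\ge\gamma N/2$ cells outside $H$ are used by both layers. For the $t$th such cell choose users $x_t\in X$ and $y_t\in Y$. Each query has at most one cell outside $H$, so these $2n$ queries are distinct.

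Given an assignment to $H$, call $t$ \emph{silent} if the reader of $x_t$ returns zero for both values of its outside cell. Silence is the conjunction of two conditions $C_1(t)$ and $C_2(t)$, each prescribing the value of one cell in $H$. If the outside slot is the selector, they say that both leaves are false. If it is a leaf, they say that the selector chooses the other leaf and that this leaf is false.

Let $A\subseteq X\cup Y$ be an antichain, and put $P=\{t:x_t\in A\}$ and $Q=\{t:y_t\in A\}$. Label $x_t$ for $t\in P$ and $y_t$ for $t\in Q$ arbitrarily. Give the value zero to the rest of $X$ and all lower layers, and the value one to the rest of $Y$ and all higher layers. This defines $2^{|P|+|Q|}$ profiles. Fix an assignment to $H$ shared by at least $2^{|P|+|Q|-|H|}$ of their states, and consider only the profiles with that assignment.

Each pair $(f(x_t),f(y_t))$ now depends on one cell, so it takes at most two values. Call $t\in P\cup Q$ \emph{bad} if it lies in $P\cap Q$ or if its pair takes only one value. Counting the profiles shows that at most $|H|$ indices are bad. If $t\in P$ is not bad, then $f(x_t)$ varies, so $t$ is not silent. If $t\in Q$ is not bad, then its outside cell varies while $f(x_t)=0$, so $t$ is silent.

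Choose $t\in[n]$ uniformly. For $j=1,2$, choose $t_j$ uniformly among the indices with $C_j(t_j)=C_j(t)$. Each $t_j$ is uniform on $[n]$. If $t_1$ and $t_2$ are silent, so is $t$. Hence the event $t\in P$, $t_1,t_2\in Q$ requires one of the three indices to be bad. For every antichain $A$ this gives
\begin{equation}
 \Pr(x_t,y_{t_1},y_{t_2}\in A)\le3|H|/n=o(1).
 \label{eq:triple}
\end{equation}

Two members of $X$ have at most one common superset in $Y$. By the usual bound for graphs without four-cycles, a class of $m$ indices contains $O(m^{3/2})$ pairs $(t,t')$ with $x_t\subset y_{t'}$. Each $C_j$ defines at most $2|H|$ classes. The Cauchy--Schwarz inequality therefore gives
\[
 \Pr(x_t\subset y_{t_j})=O\Bigl(\frac1n\sum_{\text{classes}}\sqrt m\Bigr)=O\bigl(\sqrt{|H|/n}\bigr)=o(1).
\]
Now draw $A$ independently from Lemma~\ref{lem:antichain}(ii). The event in~\eqref{eq:triple} then has probability at least $1/192-o(1)$, a contradiction.
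\end{proof}

\section{Approaching the Dedekind bound with more reads}
\label{sec:succinct}

The chain code pays for both sides of the boundary between zeros and ones. To pay for only one side, we first approximate the profile by an up-set from a small family. A short local test then identifies about $N$ instances whose values must be kept. The test uses a large virtual memory, of which only the cells actually read are stored.

\begin{theorem}[Exponentially small excess storage]
\label{thm:succinct}
For all sufficiently large $d$ and every integer $1\le t\le\frac1{100}\log_2d$, there is a store of size $(1+O(t2^{-t}))N$ whose readers make $O(t)$ adaptive reads. The implied constants are absolute.
\end{theorem}

This implies assertion~3 of Theorem~\ref{thm:main}. Take the largest admissible $t$ that the read budget permits, and use Proposition~\ref{prop:two} if there is none. For the proof, put
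\[
 \varepsilon=2^{-t}\ge d^{-1/100},\qquad k=1000t,\qquad \eta=d^{-1/4}.
\]

\subsection{A small family of approximations}

The first step is a container argument in the manner of Kleitman and Winston (1982); see Balogh, Treglown, and Wagner (2016) for its use in the Boolean lattice.

\begin{lemma}[Approximating up-sets]
\label{lem:container}
There is a family $\mathcal U$ of up-sets, with $\log_2|\mathcal U|=O(d^{-1/4}N\log d)$, such that every profile $f$ has a member $U\in\mathcal U$ with the following properties. The profile equals one on $U$, and every $x$ with $f(x)=1$ has fewer than $d^{3/4}$ upper neighbors outside $U$.
\end{lemma}
\begin{proof}
Start with $U$ empty. While some $x$ with $f(x)=1$ has at least $d^{3/4}$ upper neighbors outside $U$, add $x$ and all its supersets to $U$. At most $2^dd^{-3/4}$ sets are chosen, and they determine $U$. Counting the possible families of chosen sets gives the bound.
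\end{proof}

Fix $U\in\mathcal U$. For $z\notin U$ other than $[d]$, let $a(z)$ be the fraction of its upper neighbors that lie in $U$. A uniform maximal chain visits $z$ and then immediately enters $U$ with probability $a(z)/\binom d{|z|}$. These events are disjoint, so Lubell's (1966) counting argument gives
\begin{equation}
 \sum_{z\notin U}a(z)\le N .
 \label{eq:budget}
\end{equation}
Let $U^*$ consist of the sets having at most $d/1000$ upper neighbors outside $U$. It contains $U$. It is also an up-set, because enlarging $z$ can only shrink the set of $i\notin z$ with $z\cup\{i\}\notin U$.

\subsection{A reader with virtual cells}

Put $m=\varepsilon^{-2}$, and choose a prime $M$ between $\varepsilon^{-3}$ and $2\varepsilon^{-3}$. The \emph{color} of a set is the sum of its elements modulo $M$. Call $x$ \emph{balanced} if both $x$ and its complement contain $(1\pm\eta)d/(2M)$ elements of each residue class. By Hoeffding's inequality, only $2^d\exp(-d^{\Omega(1)})$ sets are unbalanced. Call a set \emph{central} if it is balanced or is a lower neighbor of a balanced set. A central set has $(1+O(\eta))d/2$ upper neighbors.

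A \emph{seed} is a pair $(u,v)\in\mathbb F_M^2$ with $u\ne0$. It selects the colors $v+u,v+2u,\ldots,v+mu$ and all sets having those colors. For each seed and each balanced $x$, independently draw upper neighbors $y_1(x),\ldots,y_k(x)$ and a lower neighbor $z(x)$. Each is drawn by choosing a uniform selected color and then a uniform neighbor of that color. These draws will be fixed once as part of the program. Only the seed is retained, in $O(t)$ bits. Call $x$ a \emph{child} of $z(x)$.

There are three kinds of virtual cell.
\begin{itemize}
\item The \emph{value cell} of $x$ holds $f(x)$.
\item Two \emph{status cells} of a selected set record its membership in $U$ and in $U^*$. The indicators of both up-sets on the skeleton are stored physically. A membership test outside the skeleton first reads the two separators, and reads the status cell only if they disagree.
\item For each selected central $z$ and each $0\le j\le t$, divide the children of $z$, in a fixed order, into consecutive runs of length $2^j$, the last possibly shorter. Each run has a \emph{flag} of height $j$, recording whether it contains a set outside $U$.
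\end{itemize}
An unbalanced query returns zero. A balanced query $x$ proceeds as follows.
\begin{enumerate}
\item If some $y_j(x)$ lies outside $U$, return zero.
\item If $z(x)\in U$, return one.
\item If $z(x)\in U^*$, read the flags of the runs containing $x$, from height $t$ down to height $0$. Return one as soon as a flag is zero.
\item Return the value cell of $x$.
\end{enumerate}
This takes $O(t)$ physical and virtual reads. Steps 2 and 3 return one only when $x\in U$, so they are correct. Step 1 never applies when $x\in U$. It can therefore be wrong only if $x\notin U$ and $x$ has fewer than $d^{3/4}$ upper neighbors outside $U$. Call a balanced query \emph{at risk} if it has these two properties and stops at step 1.

For a fixed seed and fixed draws, the queries at risk and the virtual cells read depend only on $U$. Let $n_{\rm val}$ count the value cells read by some query, and let $n_{\rm aux}$ count the status cells and flags read by some query.

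\begin{lemma}[Few virtual cells are read]
\label{lem:virtual}
The draws can be fixed so that every $U\in\mathcal U$ has a seed for which
\[
 n_{\rm val}+2n_{\rm aux}\le(1+O(t\varepsilon))N
\]
and at most $d^{-1/5}N$ queries are at risk.
\end{lemma}
\begin{proof}
Fix $U$, and first average over a uniform seed as well as the draws. Each set is selected with probability $m/M\le\varepsilon$. Each particular neighbor of a balanced set is produced by a given draw with probability $(1+O(\eta))2/d$.

\emph{Status cells.} For each of $U$ and $U^*$, at most one set per chain has disagreeing separators. The expected number of selected sets of this kind is $O(\varepsilon N)$.

We charge every other cell to a central set outside $U$. For such a set $z$, write $a=a(z)$ and $\bar a=1-a$.

\emph{The value cell of $z$.} It is read only if $z$ is balanced and all $y_j(z)$ lie in $U$. Given the seed, this has probability $\hat a^k$. Here $\hat a$ averages, over the $m$ selected colors, the fraction of upper neighbors of that color lying in $U$. Any two terms of the selected progression form a uniform pair of distinct colors. Hence $\Ex\hat a=(1+O(\eta))a$ and $\operatorname{Var}\hat a\le\Ex\hat a/m$. Taylor's formula gives
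\[
 \Ex\hat a^k\le(\Ex\hat a)^k+\frac{k^2}{2m}\Ex\hat a\le a^k+O(\varepsilon)a .
\]

\emph{The case $z\notin U^*$.} A query $x\in U$ reads its value cell only when $z(x)\notin U^*$. Charge that cell to $z(x)$. The expected charge of this kind to $z$ is at most $(1+O(\eta))a$. Here $\bar a>1/1000$, so $a^k\le\varepsilon a$. The total expected charge to $z$ is at most $(1+O(\varepsilon))a$.

\emph{The case $z\in U^*$.} Now $\bar a\le3/1000$. Put $j_0=\min\{t,\lceil\log_2(1/\bar a)\rceil\}\ge1$, with $j_0=t$ when $\bar a=0$. Suppose that $z$ is selected and has $n$ children, of which $n'$ lie outside $U$. There are at most $2^{1-j_0}n+t+1$ flags of height at least $j_0$. A lower flag is read only if the flag immediately above it is one. The number of flags of $z$ that are read is therefore at most
\begin{equation}
 t+1+2^{1-j_0}n+2j_0n' .
 \label{eq:flags}
\end{equation}
Charge twice this quantity when $z$ is selected. We have $\Ex n\le1+O(\eta)$, $\Ex n'\le(1+O(\eta))\bar a$, and $2^{-j_0}\le\bar a+\varepsilon$. The expected charge for flags is thus at most $10j_0\bar a+O(t\varepsilon)$. The saving at step 1 pays for the first term:
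\begin{equation}
 a^k+10j_0\bar a\le a .
 \label{eq:saving}
\end{equation}
Indeed, if $\bar a\le1/k$, then $a^k\le1-k\bar a/2\le1-11j_0\bar a$. If $1/k<\bar a\le3/1000$, then $a^k\le1/\mathrm e$ and $11j_0\bar a\le11\bar a(1+\log_2(1/\bar a))<1/2$. This proves~\eqref{eq:saving}. Since $a\ge1/2$, the total expected charge to $z$ is at most $(1+O(t\varepsilon))a$.

\emph{One choice of draws for all $U$.} By~\eqref{eq:budget}, our upper bound on $n_{\rm val}+2n_{\rm aux}$ has expectation at most $(1+O(t\varepsilon))N$. For each $U$, fix a seed for which its conditional expectation is no larger. Given that seed, the bound is a constant plus a sum of independent variables in $[0,O(t)]$, one for each balanced query. This uses the linearity of~\eqref{eq:flags} in $n$ and $n'$. By the Chernoff bound, the sum exceeds its mean by $\varepsilon N$ with probability $\exp(-\Omega(\varepsilon^2N/t))$.

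A balanced $x\notin U$ with fewer than $d^{3/4}$ upper neighbors outside $U$ has $a(x)\ge1/2$. By~\eqref{eq:budget}, there are at most $2N$ such queries. Given the seed, they are at risk independently, each with probability $O(kd^{3/4}M/(md))=o(d^{-1/5})$. More than $d^{-1/5}N$ are at risk with probability at most $2^{-d^{-1/5}N}$. Both failure probabilities are $o(1/|\mathcal U|)$, so a union bound completes the proof.
\end{proof}

\subsection{Replacing virtual cells by physical cells}

We store the virtual cells through a sparse linear system, the standard method for retrieval (Dietzfelbinger \& Pagh, 2008). A fixed system need not be solvable for every set of keys. Here the possible key sets form a small family, and so one system is nearly solvable for all of them. The remaining errors go into the following dictionary.

\begin{theorem}[Garg \& Radhakrishnan, 2017, Theorem~2]
\label{thm:dictionary}
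For odd $q\ge5$, subsets of size at most $n$ of a large universe of size $n_0$ can be stored in
$O\bigl(q\,n\,(n_0/n)^{2/(q-1)}\log(2n_0/n)\bigr)$
bits so that membership is decided exactly with $q$ nonadaptive reads.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:succinct}]
Fix the draws and seeds of Lemma~\ref{lem:virtual}. Over all seeds there are $O(tM^22^d)\le dN$ virtual cells. Apply Lemma~\ref{lem:forms}, with value cells as long keys, the other virtual cells as short keys, and one key set for each $U$, consisting of the cells read. This gives linear forms on an array of $(1+O(t\varepsilon))N$ physical bits. On each key set, the rank falls short of the number of keys by $O(d^{-1/4}N\log d)$.

To store $f$, choose $U$ from Lemma~\ref{lem:container}. Retain its seed and the indicators of $U$ and $U^*$ on the skeleton. Solve the linear system on a maximal independent subset of its key set, so that these forms equal the intended contents of their virtual cells. Put the keys whose forms are still wrong in one dictionary. Put the queries that the virtual reader answers incorrectly in a second dictionary; each of these is unbalanced or at risk.

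Both sets have size at most $2d^{-1/5}N$ in a universe of size at most $dN$. Theorem~\ref{thm:dictionary} with $q=21$ stores them in $O(d^{-2/25}N\log d)=O(\varepsilon N)$ bits. The seed and the skeleton tables also take $O(\varepsilon N)$ bits.

The physical reader reads the seed and simulates the virtual reader. It obtains a virtual cell by evaluating its form and complementing the result if the key is in the first dictionary. Inductively, every simulated read returns the intended value. It complements its final answer if the query is in the second dictionary. Each of the $O(t)$ status cells and flags costs $O(1)$ reads, and the single value cell costs $O(k)$. The total is $O(t)$.
\end{proof}

\section{What local access costs}

For a single possibility query, bounded access costs little storage. Two adaptive reads reduce the overhead from order $\sqrt d$ to two, and a sufficiently large constant budget reduces it to any prescribed constant above one. This differs sharply from Wu's compound interface, where a constant read budget forces storage exponential in $N$. The factor two arises under three separate restrictions: two reads, linearity, and canonical one-change updates. One code meets all three at that cost.

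\subsection{Open questions and the limits of the proved curve}

\begin{enumerate}
\item \emph{Three or more reads.} We do not know whether three reads improve the constant two, or whether some fixed budget already gives $(1+o(1))N$. No lower bound matching the rate $2^{-cr}$ is proved here.
\item \emph{Maintenance below $2N$.} Proposition~\ref{prop:affine} excludes canonical one-change codes. It leaves open whether boundedly many changed cells per changed answer are compatible with $(1+\varepsilon)N$ bits.
\item \emph{Uniform readers.} The address tables are obtained by existence arguments. We have not shown that the same bounds hold with addresses computable in time polynomial in $d$.
\end{enumerate}

\appendix

\section{Random antichains and sparse linear forms}

\begin{lemma}[Antichains containing prescribed sets]
\label{lem:antichain}
Let $X$ and $Y$ be layers, with $Y$ above $X$ by at least one and at most $w$ levels. There is a random antichain $A\subseteq X\cup Y$ with the following properties.
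\begin{enumerate}[label=(\roman*)]
\item Each incomparable pair $x\in X$, $y\in Y$ lies in $A$ with probability at least $c_w>0$, a constant depending only on $w$.
\item If $w=1$, $x\in X$, and $y_1,y_2\in Y$ are possibly equal sets not containing $x$, then $\Pr(x,y_1,y_2\in A)\ge1/192$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $p=w(w+1)+1$. Independently choose $g_1,\ldots,g_d$ uniformly from $\{1,\ldots,w+1\}$ and $g_0$ uniformly modulo $p$. Let $A$ consist of the sets $x\in X\cup Y$ with $\sum_{i\in x}g_i\equiv g_0\pmod p$. The sums of two distinct comparable sets differ by an integer between $1$ and $p-1$, so $A$ is an antichain.

For (i), let $|x\setminus y|=n\ge1$ and $|y\setminus x|=n+j$, where $1\le j\le w$. The probability that the two sums are congruent depends only on $w,n,j$. It is positive: give one element of $x\setminus y$ weight $j+1$ and all other elements weight one. It tends to $1/p$ as $n\to\infty$, because the weights drive an irreducible aperiodic walk modulo $p$. Its infimum over $n$ and $j$ is therefore positive. Matching $g_0$ costs a further factor $1/p$.

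For (ii), we have $p=3$, and the weights are independent uniform signs modulo three. Reverse the signs of the coordinates in $x$. The sums for $x$ and $y_j$ are then congruent exactly when the signs on $S_j=x\mathbin\triangle y_j$ sum to zero. Each $S_j$ has odd size at least three. One sign takes each nonzero residue with probability $1/2$. A sum of two or more signs takes every residue with probability at least $1/4$.

Consider the disjoint parts $S_1\cap S_2$, $S_1\setminus S_2$, and $S_2\setminus S_1$. If all are nonempty, require their sums to be $1,-1,-1$. If one is empty, the sizes of $S_1$ and $S_2$ imply that none is a singleton; require all three sums to be zero. Either requirement holds with probability at least $1/64$, and $g_0$ matches with probability $1/3$.
\end{proof}

The final lemma is a first-moment calculation of the kind used by Calkin (1997), adapted to two row lengths and to a family of key sets.

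\begin{lemma}[One sparse system for many key sets]
\label{lem:forms}
Let $t\ge1$ be an integer, $\varepsilon=2^{-t}$, and $k=1000t$. Let each key in a finite universe be designated long or short. Consider at most $2^F$ key sets, each satisfying $(1+\varepsilon)n_{\rm long}+2n_{\rm short}\le s$. The keys can be assigned linear forms on $\mathbb F_2^s$, with at most $k$ variables for a long key and at most two for a short key, so that the rank of each key set is at least its size minus $F+\log_2(s+1)+1$.
\end{lemma}
\begin{proof}
Let each form be a sum of $k$, or of two, independent uniformly chosen variables. For a fixed key set, let $Z$ count the subsets whose forms sum to zero. Then $\log_2Z$ is its rank deficiency. For a uniform $v\in\mathbb F_2^s$, put $\beta=1-2|v|/s$. Orthogonality of characters gives
\[
 \Ex Z=\Ex_v\bigl[(1+\beta^k)^{n_{\rm long}}(1+\beta^2)^{n_{\rm short}}\bigr].
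\]
Put $p=(1-|\beta|)/2$ and $I=\ln2-h(p)$, where $h$ is binary entropy in nats. Each of the $s+1$ values of $\beta$ has probability at most $\mathrm e^{-sI}$. Also $I\ge\beta^2/2$, so $\ln(1+\beta^2)\le2I$. We claim that
\begin{equation}
 \ln(1+\beta^k)\le(1+\varepsilon)I .
 \label{eq:rate}
\end{equation}

If $p\ge1/20$, then $\beta^k\le\beta^2/2\le I$. If $p\le\mathrm e^{-k/4}$, then $h(p)\le p(1+\ln(1/p))\le\varepsilon/10$, so $(1+\varepsilon)I\ge\ln2$. In the remaining range, concavity gives
\[
 \ln(1+\beta^k)\le\ln2-\tfrac12(1-\mathrm e^{-2pk}).
\]
For $p\le1/(2k)$, the subtracted term is at least $pk/2\ge p(1+k/4)\ge h(p)$. For $1/(2k)\le p\le1/20$, it is at least $(1-1/\mathrm e)/2>h(1/20)$. This proves~\eqref{eq:rate}.

It follows that $\Ex Z\le s+1$. By Markov's inequality and a union bound, some choice of forms has $Z\le2^{F+1}(s+1)$ for every key set.
\end{proof}

\section*{References}
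\begingroup\small
\setlength{\parskip}{0.2em}
\newcommand{\refitem}{\par\noindent\hangindent=1.5em\hangafter=1 }

\refitem Alon, N., \& Feige, U. (2009). On the power of two, three and four probes. In \emph{Proceedings of the Twentieth Annual ACM--SIAM Symposium on Discrete Algorithms} (pp.\ 346--354).

\refitem Balogh, J., Treglown, A., \& Wagner, A. Z. (2016). Applications of graph containers in the Boolean lattice. \emph{Random Structures \& Algorithms}, 49(4), 845--872.

\refitem Calkin, N. J. (1997). Dependent sets of constant weight binary vectors. \emph{Combinatorics, Probability and Computing}, 6(3), 263--271.

\refitem Dietzfelbinger, M., \& Pagh, R. (2008). Succinct data structures for retrieval and approximate membership. In \emph{Automata, Languages and Programming} (LNCS 5125, pp.\ 385--396). Springer.

\refitem Garg, M., \& Radhakrishnan, J. (2015). Set membership with a few bit probes. In \emph{Proceedings of the Twenty-Sixth Annual ACM--SIAM Symposium on Discrete Algorithms}. arXiv:1504.02035.

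\refitem Garg, M., \& Radhakrishnan, J. (2017). Set membership with non-adaptive bit probes. In \emph{34th Symposium on Theoretical Aspects of Computer Science}. Theorem numbering follows arXiv:1612.09388.

\refitem Gilbert, E. N. (1954). Lattice theoretic properties of frontal switching functions. \emph{Journal of Mathematics and Physics}, 33, 57--67.

\refitem Hansel, G. (1966). Sur le nombre des fonctions bool\'eennes monotones de $n$ variables. \emph{Comptes Rendus de l'Acad\'emie des Sciences de Paris}, 262, 1088--1090.

\refitem Hardy, G. H., Littlewood, J. E., \& P\'olya, G. (1952). \emph{Inequalities} (2nd ed.). Cambridge University Press.

\refitem Jenssen, M., Malekshahian, A., \& Park, J. (2024). On Dedekind's problem, a sparse version of Sperner's theorem, and antichains of a given size in the Boolean lattice. arXiv:2411.03400.

\refitem Kahn, J. (2002). Entropy, independent sets and antichains: A new approach to Dedekind's problem. \emph{Proceedings of the American Mathematical Society}, 130(2), 371--378.

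\refitem Kleitman, D. (1969). On Dedekind's problem: The number of monotone Boolean functions. \emph{Proceedings of the American Mathematical Society}, 21(3), 677--682.

\refitem Kleitman, D., \& Markowsky, G. (1975). On Dedekind's problem: The number of isotone Boolean functions. II. \emph{Transactions of the American Mathematical Society}, 213, 373--390.

\refitem Kleitman, D. J., \& Winston, K. J. (1982). On the number of graphs without 4-cycles. \emph{Discrete Mathematics}, 41(2), 167--172.

\refitem Lubell, D. (1966). A short proof of Sperner's lemma. \emph{Journal of Combinatorial Theory}, 1(2), 299.

\refitem Lupanov, O. B. (1965). On an approach to the synthesis of control systems: The principle of local coding (in Russian). \emph{Problemy Kibernetiki}, 14, 31--110.

\refitem Pippenger, N. (1978). The complexity of monotone Boolean functions. \emph{Mathematical Systems Theory}, 11, 289--316.

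\refitem Pippenger, N. (1999). Entropy and enumeration of Boolean functions. \emph{IEEE Transactions on Information Theory}, 45(6), 2096--2100.

\refitem Wu, Y. (2026). Representational acquisition under bounded resources. arXiv:2603.21736.
\par
\endgroup

\end{document}
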